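# Optimal nonlinear income tax with income effects: global comparative static properties

Claude

*Autonomous unpublished manuscript*

**Abstract** This article derives global comparative statics for the Mirrlees model with income effects and arbitrary bunching. There are finitely many types, social weights are fixed and do not increase with skill, preferences are additively separable, and the Frisch elasticity of labour supply does not increase with hours. First, between any two optimal tax systems, winners and losers alternate along the skill distribution at most as often as the suitably scaled social weights cross. Second, when the Frisch elasticity is a constant $\varepsilon$, every marginal tax rate is nondecreasing in the revenue requirement, whatever the skill distribution, if and only if the $\varepsilon$-th power of the marginal utility of consumption is convex. Nonincreasing absolute risk aversion is the exact condition for this to hold for all $\varepsilon$. It follows that, with logarithmic utility of consumption and a constant elasticity, greater wage inequality can lower the marginal tax rates of all but the two highest types. The analysis also applies to contracting with a privately informed, risk-averse agent.

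**Keywords** Optimal income tax · Income effects · Bunching · Comparative statics · Adverse selection

**JEL Classification** D82 · D86 · H21

## 1. Introduction

This article asks how the optimal income tax of Mirrlees (1971) responds when the government needs more revenue, when its distributive priorities change, or when wages become more unequal. Optimal tax formulas do not answer these questions. In the presence of income effects, the formula for any one marginal rate involves consumption throughout the population, and thus all the other rates.

The analytical literature avoids this interdependence through quasilinearity. Weymark (1987) and Brett and Weymark (2008) sign the effects of social weights and skills when utility is linear in leisure. Simula (2010) does so when it is linear in consumption, by showing that a separating optimum equates each "Spence-Mirrlees wedge" to the inverse of an exogenous cumulative social weight. Brett and Weymark (2011) treat population changes in both cases. Neither specification is informative about the revenue requirement: at an interior optimum, extra revenue is collected through a uniform levy and no marginal rate moves.

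With income effects, the evidence is mainly numerical. Heathcote and Tsujiyama (2021) identify fiscal pressure as a major determinant of the optimal schedule. Ayaz et al. (2021) study its consequences in models calibrated to five European countries. The simulations of Kanbur and Tuomala (1994) and Mankiw et al. (2009) associate greater wage inequality with more redistribution.

This article proves two main results. Both cover any finite skill distribution, any nonincreasing social weights, changes of any size and any pattern of bunching. To my knowledge, neither was previously available.

The first concerns welfare, and holds for additively separable preferences with a nonincreasing Frisch elasticity. Every alternation of gains and losses between two optima is matched by an alternation in the change of suitably scaled social weights (Proposition 2). In particular, a likelihood-ratio shift of the weights towards the poor splits the population at a single threshold, and a higher revenue requirement hurts everybody. This is a variation-diminishing property in the sense of Karlin (1968). A related result, that ironing preserves a single crossing, appears in Kang and Watt (2026). Ironing is not available here, because there is no exogenous virtual surplus to iron.

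The second concerns marginal tax rates, and assumes a constant Frisch elasticity $\varepsilon$. Let $u$ denote the utility of consumption. All marginal rates are nondecreasing in the revenue requirement, for every skill distribution, if and only if $(u')^\varepsilon$ is convex (Proposition 5). With constant relative or absolute risk aversion, every rate below the top rises strictly. This result is then used to show that income effects destroy the locality of skill changes found by Simula, and that greater wage inequality can call for lower marginal rates (Proposition 6).

Both proofs replace Simula's cumulative social weight by two endogenous ones, computed from consumption and from labour respectively. The two coincide except within a bunch, where they are ordered.

Section 2 describes the economy. Section 3 characterizes and compares optimal allocations. Section 4 gives the comparative statics, and Section 5 applies them to nonlinear pricing. Section 6 concludes. The proofs are in the Appendix.

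## 2. The model

There are $I\ge2$ types, with productivities $0<\theta_1<\dots<\theta_I$ and masses $n_i>0$. Type $i$ consumes $x_i$, earns $z_i\ge0$ and obtains
$$U_i=u(x_i)-v_i(z_i),\qquad v_i(z):=v(z/\theta_i).$$
The following assumptions are maintained throughout.

**(U)** $u$ is $C^2$ on an interval $(\underline x,\infty)$, where $\underline x\ge-\infty$. Moreover, $u''<0$, the range of $u'$ is $(0,\infty)$, and $u(x)\to-\infty$ as $x\downarrow\underline x$.

**(V)** $v$ is $C^1$ on $\mathbb R_+$ with $v(0)=v'(0)=0$. On $\mathbb R_{++}$ it is $C^2$, $v''>0$, and the Frisch elasticity $v'(\ell)/(\ell v''(\ell))$ is nonincreasing.

Assumption (U) covers constant absolute risk aversion on $\mathbb R$ and constant relative risk aversion $\gamma\ge1$. Under (V), $v'$ is unbounded and, for $i<I$ and $z>0$, the ratio
$$r_i(z):=v_{i+1}'(z)/v_i'(z)$$
lies in $(0,1)$. Logarithmic differentiation shows that it is nonincreasing. By convention, $r_I:=1/2$. Labour supply is called *isoelastic* if $v(\ell)=\ell^k/k$, where $k=1+1/\varepsilon$ and $\varepsilon>0$.

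An allocation $a=(x,z)$ is *incentive compatible* if $U_i\ge u(x_j)-v_i(z_j)$ for all $i,j$. Social welfare and tax revenue are
$$W(a):=\sum_in_i\lambda_iU_i,\qquad R(a):=\sum_in_i(z_i-x_i).$$
The social weights always satisfy $\lambda_1\ge\dots\ge\lambda_I\ge0$ and $\lambda_1>0$. This includes utilitarianism and maximin. A revenue requirement $E$ is *admissible* if some incentive-compatible allocation raises more than $E$. Only admissible requirements are considered.

**Problem 1** (*Optimal Income Tax*) Choose an incentive-compatible allocation to maximize $W(a)$ subject to $R(a)\ge E$.

Define
$$m_i:=\frac1{u'(x_i)},\qquad e_i:=\frac1{v_i'(z_i)}.$$
These are the resource costs of giving type $i$ a unit of utility through consumption and through leisure. His implicit marginal tax rate is
$$T_i':=1-m_i/e_i.\tag{1}$$

## 3. The optimal allocation

### 3.1. Two cumulative social weights

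The qualitative features in the first proposition are familiar from Guesnerie and Seade (1982) and Hellwig (2007). Its proof uses Hellwig's relaxation of the problem, with utility levels as control variables as in Grossman and Hart (1983).

**Proposition 1** *For each $\nu>0$, the function $\nu W+R$ has a unique incentive-compatible maximizer $a(\nu)$.*

(i) *$a(\nu)$ is continuous and $R(a(\nu))$ is strictly decreasing. Problem 1 has a unique solution, which is the allocation $a(\nu)$ with $R(a(\nu))=E$.*

(ii) *At $a(\nu)$, earnings are positive, $x$ and $z$ are nondecreasing, and*
$$U_{i+1}=u(x_i)-v_{i+1}(z_i),\qquad i<I.\tag{2}$$
*Type $I$ is not bunched and $T_I'=0$.*

(iii) *There are numbers $\beta_i,\psi_i$, equal to zero for $i=0$ and $i=I$, such that, for $i=1,\dots,I$,*
$$\beta_i=\beta_{i-1}+n_i(\nu\lambda_i-m_i),\tag{3}$$
$$r_i(z_i)\psi_i=\psi_{i-1}+n_i(\nu\lambda_i-e_i).\tag{4}$$
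*For $0<i<I$, one has $0<\psi_i\le\beta_i$, and $\psi_i=\beta_i$ unless $i$ and $i+1$ are bunched.*

The number $1/\nu$ is the marginal value of public funds. By (3), $\beta_i$ is the net social benefit of giving one unit of utility, through consumption, to each of the $i$ lowest types. The number $\psi_i$ is its counterpart on the labour side.

If $i<I$ is not bunched, (3) and (4) give $n_i(e_i-m_i)=(1-r_i)\beta_i$. Simula's Spence-Mirrlees wedge is the proportional excess of the mimicker's marginal rate over $T_i'$. It therefore satisfies
$$\alpha_i=\frac{(1-r_i)(1-T_i')}{T_i'}=\frac{n_im_i}{\beta_i}.$$
In the quasilinear model, the right-hand side is a parameter. Here it depends on the whole allocation.

### 3.2. Comparing two optima

Fix the population and its preferences. Consider the optima for $(\lambda,E)$ and $(\tilde\lambda,\tilde E)$, with tildes marking the second. Type $i$ is a *winner* if $\tilde U_i>U_i$ and a *loser* if $\tilde U_i<U_i$.

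**Proposition 2** *Let $c=\nu/\tilde\nu$. Suppose that types $i_1<\dots<i_K$, with $K\ge1$, are alternately winners and losers, starting with either. Then there are types $j_1<\dots<j_K$ such that*
$$\operatorname{sign}\big(\tilde\lambda_{j_l}-c\lambda_{j_l}\big)=\operatorname{sign}\big(\tilde U_{i_l}-U_{i_l}\big),\qquad l=1,\dots,K.$$
*In particular, ignoring zeros, $\tilde U-U$ changes sign at most as often as $\tilde\lambda-c\lambda$.*

The two optima may be far apart, and their bunches may overlap in any way.

The idea of the proof is as follows. By (2), a passage from losers to winners occurs within a run of types who both earn and consume more. Every such run contains a type at which $\beta$ and $\psi$ have both fallen. Symmetrically, a passage from winners to losers yields a type at which both have risen. Across a group of winners, the first configuration can turn into the second only if some scaled social weight has increased.

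## 4. Comparative static properties

### 4.1. Changing social weights

**Proposition 3** *Let $\tilde E=E$ and suppose that the two optima differ.*

(i) *If $\tilde\lambda_i\lambda_j\ge\tilde\lambda_j\lambda_i$ for all $i<j$, then every type below a winner is a winner, and every type above a loser is a loser.*

(ii) *If only $\lambda_j$ is changed, and it is increased, then the winners form an interval of types containing $j$.*

Part (i) applies, for instance, to an increase in $\rho\ge0$ in the family $\lambda_i=\theta_i^{-\rho}$. When a median type strictly prefers one optimum in this family to another, at least half of the population agrees. This is the single-crossing route to majority voting of Roberts (1977) and Gans and Smart (1996). Brett and Weymark (2017) obtain a median voter theorem for a different family, the selfishly optimal schedules of a quasilinear economy.

### 4.2. Changing the revenue requirement

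**Proposition 4** *For given social weights, an increase in $E$ makes every type strictly worse off.*

The response of marginal tax rates is governed by a single condition on preferences.

**Proposition 5** *Let labour supply be isoelastic with elasticity $\varepsilon$.*

(i) *Suppose that $(u')^\varepsilon$ is convex. Then, for all skills, masses and social weights, every $T_i'$ is nondecreasing in $E$ and every $x_i$ is strictly decreasing in $E$. If $(u')^\varepsilon$ is strictly convex, then $T_i'$ is strictly increasing in $E$ for every $i<I$.*

(ii) *Suppose that $(u')^\varepsilon$ is not convex. Then, for any weights $(\lambda_1,\lambda_2)$, there is a two-type economy in which some increase in $E$ strictly lowers $T_1'$.*

When $u$ is $C^3$, the condition reads
$$-\frac{u'''}{u''}\ \ge\ (1-\varepsilon)\Big(-\frac{u''}{u'}\Big).$$
Absolute prudence must thus be at least $1-\varepsilon$ times absolute risk aversion.

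If $\log u'$ is convex, then $(u')^\varepsilon$ is strictly convex for every $\varepsilon>0$. Conversely, $\log u'$ is the limit of $((u')^\varepsilon-1)/\varepsilon$ as $\varepsilon\to0$. Hence *marginal tax rates are nondecreasing in the revenue requirement in every isoelastic economy if and only if absolute risk aversion is nonincreasing.*

To see where the condition comes from, imagine raising revenue by multiplying every $m_i$ and $e_i$ by some $t<1$. Marginal rates are unchanged, and (3) and (4) still hold once the multipliers are rescaled. The disutility saved by mimicking is multiplied by $t^{-1-\varepsilon}$. Convexity of $(u')^\varepsilon$ says that the consumption utility forgone by mimicking is multiplied by no more than this. Mimicking therefore becomes more attractive at unchanged rates. The substance of part (i) is that, although the constraints interact, restoring them optimally never lowers any rate.

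### 4.3. Changing individual productivities

In Simula (2010, Proposition 8), a small change in one productivity affects the marginal rates of only that type and its lower neighbour. With income effects, a productivity gain also relieves the budget, and so reaches the entire schedule.

**Proposition 6** *Let labour supply be isoelastic.*

(i) *Suppose that relative risk aversion is a constant $\gamma\ge1$. A proportional increase in all productivities strictly lowers $T_1',\dots,T_{I-1}'$ if $E>0$, leaves them unchanged if $E=0$, and strictly raises them if $E<0$.*

(ii) *Suppose that $u=\log$. Take any economy with requirement $E$, and add a type $I+1$ with productivity $\theta_{I+1}>\theta_I$, weight $\lambda_{I+1}\in[0,\lambda_I]$ and mass $\eta$. For every sufficiently small $\eta>0$, some increase in $\theta_{I+1}$ strictly lowers $T_1',\dots,T_{I-1}'$ and strictly raises $U_1,\dots,U_I$.*

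The change in part (ii) weakly widens every wage ratio, so it is an unambiguous rise in wage inequality. The proof shows that, as $\eta\to0$, it affects the rest of the population exactly like a cut in the revenue requirement. The lower rates thus come with larger transfers from the top.

## 5. Extension to nonlinear pricing

A risk-neutral principal buys output $z_i$ for a payment $x_i$. The agent has the preferences of Section 2 and privately knows his type, which is $i$ with probability $n_i$. His reservation utility is $\bar U<\sup u$.

**Problem 2** (*Optimal Menu of Contracts*) Choose an incentive-compatible allocation to maximize $R(a)$ subject to $U_i\ge\bar U$ for all $i$.

The wedge $T_i'$ in (1) now measures the downward distortion of output.

**Proposition 7** *Problem 2 has a unique solution, at which every $U_i$ is strictly increasing in $\bar U$. With isoelastic labour supply, every distortion $T_i'$ is nonincreasing in $\bar U$, for all finite type distributions, if and only if $(u')^\varepsilon$ is convex.*

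Suppose the agent has observable wealth, which he consumes if he rejects the contract. Reading $x_i$ as total consumption, an increase in wealth is an increase in $\bar U$. With isoelastic labour supply and nonincreasing absolute risk aversion, a richer agent thus receives a less distorted contract for every type below the top. Under moral hazard, other comparisons of prudence with risk aversion govern the effect of wealth on the principal's profit (Thiele and Wambach 1999; Chade and Vera de Serio 2014).

## 6. Conclusion

Definite comparative statics for the optimal income tax do not require quasilinearity. In the separable model studied here, changes in social weights bound the pattern of winners and losers. With isoelastic labour supply, one curvature condition determines whether a greater need for revenue always weakly raises all marginal rates. Both results are global and allow bunching.

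The proofs rely on separability, a finite set of types and fixed social weights. They do not sign the response of every marginal rate to an arbitrary change in weights or skills.

## Appendix

### Proof of Proposition 1

*The relaxed problem.* Put $w_i=u(x_i)$ and $y_i=v_i(z_i)$. The function $\phi_i:=v_{i+1}\circ v_i^{-1}$ has derivative $r_i\circ v_i^{-1}$, so it is concave. Let $\mathcal K$ be the convex set of $(w,y)$ such that
$$w_{i+1}-y_{i+1}\ge w_i-\phi_i(y_i),\qquad w_{i+1}\ge w_i,\qquad i<I.\tag{A.1}$$
By single crossing, it contains every incentive-compatible allocation.

The function $L_\nu:=\nu W+R$ is strictly concave in $(w,y)$. On $\mathcal K$, $U_i$ is nondecreasing in $i$, because $\phi_i(y)\le y$. If $\bar\lambda>0$ denotes the mean social weight, Chebyshev's sum inequality gives
$$L_\nu\le\sum_in_i\big[\nu\bar\lambda u(x_i)-x_i\big]+\sum_in_i\big[z_i-\nu\bar\lambda v_i(z_i)\big].$$
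By (U) and (V), the upper level sets of $L_\nu$ in $\mathcal K$ are therefore compact, locally uniformly in $\nu$. So $L_\nu$ has a unique maximizer $a(\nu)$ on $\mathcal K$, and it is continuous in $\nu$.

Any point with $y_i=1$ and $w_{i+1}-w_i>1$ for all $i$ satisfies (A.1) strictly. Since $v_i^{-1}$ has infinite slope at zero, moving towards such a point shows that every $y_i$ is positive at the maximum. Slater's condition provides nonnegative multipliers $\psi_i$ and $\mu_i$ for the two constraints in (A.1). With $\beta_i:=\psi_i+\mu_i$, the first-order conditions are (3) and (4).

*The multipliers are positive.* The sequence $\nu\lambda_i-m_i$ is nonincreasing and has weighted sum zero. Hence either $\beta_i>0$ for all $0<i<I$, or the sequence vanishes. In the second case, $\lambda$ and $x$ are constant and $\psi=0$. Then $e_i$ is constant by (4), so $z$ is strictly increasing, which violates (A.1).

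Now suppose $\psi_i=0$ for some $0<i<I$. Then $\mu_i>0$, so $x_{i+1}=x_i$. By (A.1), $z_{i+1}\le z_i$, and thus $e_{i+1}>e_i$. Equation (4) at $i$ gives $\nu\lambda_i\le e_i$. At $i+1$, it then gives $\psi_{i+1}<0$, which is impossible.

Consequently (2) holds. It follows that $z$ is nondecreasing, with $z_{i+1}=z_i$ exactly when $x_{i+1}=x_i$. By single crossing, $a(\nu)$ is incentive compatible. Complementary slackness completes (iii).

*The top type.* Suppose that the top bunch is $\{j,\dots,I\}$ with $j<I$, mass $N$ and earnings $z$. Then $\psi_{j-1}=\beta_{j-1}$. Multiply (4) by $v_i'(z)$ and sum over the bunch. Since $\beta_{j-1}+\nu n_j\lambda_j>0$,
$$N=v_j'(z)\beta_{j-1}+\nu\sum_{i\ge j}n_i\lambda_iv_i'(z)>v_I'(z)\Big(\beta_{j-1}+\nu\sum_{i\ge j}n_i\lambda_i\Big)=v_I'(z)Nm_I,$$
where the last equality uses (3). Thus $e_I>m_I$. But (3) and (4) give $n_I(e_I-m_I)=-\mu_{I-1}\le0$. Hence type $I$ is not bunched, $\mu_{I-1}=0$ and $T_I'=0$.

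*The budget.* By (3),
$$\sum_in_im_i=\nu\sum_in_i\lambda_i.\tag{A.2}$$
Distinct values of $\nu$ therefore give distinct allocations. For $\tilde\nu<\nu$, uniqueness gives
$$\tilde\nu(W-\tilde W)<\tilde R-R<\nu(W-\tilde W).$$
Hence $W>\tilde W$ and $\tilde R>R$.

Finally, $W$ attains a maximum on $\mathcal K\cap\{R\ge E\}$, because the upper level sets of $L_1$ are compact. Admissibility provides a multiplier for the revenue constraint. It is positive, since $W$ can always be increased within $\mathcal K$ by raising all $w_i$ equally. Call it $1/\nu$. The constraint then binds and the maximizer is $a(\nu)$. This allocation is incentive compatible, so it is the unique solution to Problem 1. □

### Proofs of Propositions 2, 3 and 4

Assume that the two optima differ, since otherwise Proposition 2 is vacuous. Let $\Delta$ denote the change from the first to the second, and set
$$D_i=\Delta U_i,\quad B_i=\Delta\beta_i,\quad\Psi_i=\Delta\psi_i,\quad P_i=\Psi_i-B_i,\quad g_i=n_i(\tilde\nu\tilde\lambda_i-\nu\lambda_i).$$
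Write $\tilde r_i=r_i(\tilde z_i)\in(0,1)$. Differencing (3) and (4) gives
$$B_i=B_{i-1}+g_i-X_i,\qquad\tilde r_i\Psi_i=\Psi_{i-1}+g_i+Z_i,\tag{A.3}$$
where
$$X_i=n_i\Delta m_i,\qquad Z_i=-n_i\Delta e_i+\psi_i\big(r_i(z_i)-\tilde r_i\big).$$
The term $X_i$ has the sign of $\Delta x_i$. Because $\psi_i\ge0$ and $r_i$ is nonincreasing, $Z_i$ has the sign of $\Delta z_i$.

We have $P_0=P_I=0$, and otherwise $P_i=\mu_i-\tilde\mu_i$. If $P_i>0$, types $i$ and $i+1$ are bunched in the first optimum. If $P_i<0$, they are bunched in the second. Since both optima are monotone,
$$\begin{aligned}P_i>0&\ \Rightarrow\ \Delta x_{i+1}\ge\Delta x_i\ \text{ and }\ \Delta z_{i+1}\ge\Delta z_i,\\ P_i<0&\ \Rightarrow\ \Delta x_{i+1}\le\Delta x_i\ \text{ and }\ \Delta z_{i+1}\le\Delta z_i.\end{aligned}\tag{A.4}$$

Call $i$ *up* if $\Delta x_i>0$ and $\Delta z_i>0$, and *down* if both are negative. A *run* is a maximal interval of up types or of down types. A nonempty interval $\{p+1,\dots,q\}$ is:

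- *gaining* if $D\ge0$ on it, $p$ is $0$ or up, and $q$ is $I$ or down;
- *losing* if $D\le0$ on it, $p$ is $0$ or down, and $q$ is $I$ or up.

**Lemma 1** (a) *Every maximal interval on which $D>0$, and every maximal interval on which $D\ge0$, is gaining. The corresponding intervals for $D<0$ and $D\le0$ are losing.*

(b) *Take one or more disjoint intervals, listed from left to right, that are alternately gaining and losing, starting with either. There are types $j_1<j_2<\cdots$ such that $g_{j_l}>0$ if the $l$-th interval is gaining, and $g_{j_l}<0$ if it is losing.*

*Proof* (a) By (2), $U_{i+1}-U_i=v_i(z_i)-v_{i+1}(z_i)$, which is strictly increasing in $z_i$. So $\Delta z_i$ has the sign of $D_{i+1}-D_i$. Also $\Delta u(x_i)=D_{i+1}+\Delta v_{i+1}(z_i)$. Thus $i$ is up if $D_{i+1}>D_i$ and $D_{i+1}\ge0$. It is down if $D_{i+1}<D_i$ and $D_{i+1}\le0$. Apply this at $i=p$ and $i=q$.

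(b) Relations (A.3) and (A.4) keep their form when the signs of all differences are reversed. Each argument below therefore has a mirror image.

*Step 1: each run has a pivot.* Let $\{j,\dots,l\}$ be an up run. By (A.4) and maximality, $P_{j-1}\ge0\ge P_l$. Define its *pivot* $h$ as the last type in the run with $P_{h-1}\ge0$. Then
$$P_i\le0\qquad\text{for }h\le i\le l.\tag{A.5}$$
Subtracting the two equations in (A.3),
$$\tilde r_h\Psi_h-B_h=P_{h-1}+X_h+Z_h>0.$$
Thus $\tilde r_h\Psi_h>B_h\ge\Psi_h$. Since $0<\tilde r_h<1$, both $\Psi_h$ and $B_h$ are negative. Symmetrically, each down run has a pivot at which both are positive.

*Step 2: one gaining interval.* Let $\{p+1,\dots,q\}$ be gaining. Let $q'$ be its first down type. If it has none, then $q=I$ and we set $q'=I+1$. Let $p'$ be the last up type with $p\le p'<q'$. If there is none, then $p=0$ and we set $p'=0$.

A type strictly between $p'$ and $q'$ has $D_i\ge0$ and is neither up nor down. This forces $\Delta x_i\ge0\ge\Delta z_i$, so
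$$X_i\ge0\ge Z_i\qquad\text{for }p'<i<q'.\tag{A.6}$$
Let $h$ be the pivot of the run ending at $p'$, with $h=0$ if $p'=0$. Let $h'$ be the pivot of the run starting at $q'$, with $h'=I$ if $q'=I+1$. We claim that $g_j>0$ for some $j$ with $h<j\le h'$.

Suppose not. If $p'>0$, then $B_h<0$, and (A.3) keeps $B$ negative up to $p'$. By (A.5), $\Psi_{p'}\le B_{p'}<0$. If $p'=0$, then $B_{p'}=\Psi_{p'}=0$. In either case, (A.3) and (A.6) show that $B$ and $\Psi$ remain nonpositive up to $q'-1$. On that range, each stays negative once it is negative.

If $q'\le I$, then $Z_i<0$ for $q'\le i\le h'$. Hence $\Psi_{h'}<0$, which contradicts Step 1. If $q'=I+1$, then $B_I=\Psi_I=0$ forces $p'=0$ and $X_i=Z_i=0$ for all $i$. The two optima then coincide, again a contradiction. The claim follows, as does its mirror image for losing intervals.

*Step 3: ordering.* Suppose that this gaining interval is followed in the list by a losing interval, whose indices are marked with bars. Then $1\le q\le\bar p<I$. So $q'$ and $\bar p'$ are both down, and $q'\le q\le\bar p\le\bar p'$. The pivots of their runs therefore satisfy $h'\le\bar h$. The types supplied by Step 2 satisfy $j\le h'\le\bar h<\bar j$. The case of a losing interval followed by a gaining one is symmetric. □

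*Proposition 2.* Apply Lemma 1 to the maximal intervals of constant strict sign that contain $i_1,\dots,i_K$. The sign of $g_j$ is that of $\tilde\lambda_j-c\lambda_j$. □

*Proposition 3.* (i) Suppose that $i<j$ and $D_i\le0<D_j$. Apply Lemma 1 to the maximal intervals of $\{D\le0\}$ and $\{D>0\}$ containing $i$ and $j$. It gives $j_1<j_2$ with $\tilde\lambda_{j_1}<c\lambda_{j_1}$ and $\tilde\lambda_{j_2}>c\lambda_{j_2}$. Then $\tilde\lambda_{j_2}\lambda_{j_1}>\tilde\lambda_{j_1}\lambda_{j_2}$, contrary to the hypothesis. The case $D_i<0\le D_j$ is excluded in the same way.

(ii) By uniqueness, $\sum_in_i\lambda_iD_i<0<\sum_in_i\tilde\lambda_iD_i$. Hence $D_j>0$ and some type loses. By Lemma 1, some $g_i$ is negative, so $\tilde\nu<\nu$. Then $g_i\le0$ for all $i\ne j$. If a non-winner lay between two winners, Lemma 1 would give two positive entries of $g$. □

*Proposition 4.* By Proposition 1, $\tilde\nu<\nu$, so $g\le0$. Lemma 1 then excludes any gaining interval. Hence $D_i<0$ for all $i$. □

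### Proof of Proposition 5

Let $w(m)$ be the value of $u(x)$ when $1/u'(x)=m$. It is strictly increasing on $(0,\infty)$, and
$$Q(m):=m^{2+\varepsilon}w'(m)=\frac{u'(x)^{1-\varepsilon}}{-u''(x)}=\frac{-\varepsilon}{\big((u')^\varepsilon\big)'(x)}.$$
So $(u')^\varepsilon$ is convex if and only if $Q$ is nondecreasing. It is strictly convex if and only if $Q$ is strictly increasing. For $m\le m'$ and $t>0$,
$$t^{1+\varepsilon}\big[w(tm')-w(tm)\big]-\big[w(m')-w(m)\big]=\int_m^{m'}\frac{Q(t\xi)-Q(\xi)}{\xi^{2+\varepsilon}}\,d\xi.\tag{A.7}$$

**Part (i).** By Proposition 1, an increase in $E$ is a decrease in $\nu$. Call a partition of the types into consecutive blocks *compatible* with $\nu$ if $a(\nu)$ is constant on each block and $\psi_i=\beta_i$ at the last type of each block. The partition into maximal bunches is compatible. Steps 1–3 compare $\nu$ with $\tilde\nu=s\nu$, where $0<s<1$, assuming that one partition is compatible with both. Step 4 removes this assumption.

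*Step 1: block equations.* Put $\kappa_i=\theta_i^{-k}$, so that $r_i=\kappa_{i+1}/\kappa_i$ for $i<I$. Number the blocks $J=1,\dots,M$. Block $M$ is $\{I\}$. For block $J$, introduce the following notation.

- $N_J$ is its mass, $\Lambda_J=\sum_{i\in J}n_i\lambda_i$ and $\Gamma_J=\sum_{i\in J}n_i\lambda_i\kappa_i$.
- $m_J$ and $\pi_J$ are the common values of $m_i$ and of $\kappa_ie_i=z_i^{-1/\varepsilon}$.
- $b_J$ is the value of $\beta$ at its last type, and $b_0=0$.
- $A_{J-1}$ is the value of $\kappa$ at its first type, and $A_M=\kappa_I/2$.

Then $A_{J-1}>A_J>0$ and $A_J\Lambda_J\le\Gamma_J\le A_{J-1}\Lambda_J$. Moreover $A_1\Lambda_1<\Gamma_1$, because $\lambda_1>0$.

Sum (3) over a block, and do the same with (4) multiplied by $\kappa_i$. This gives
$$N_Jm_J=b_{J-1}-b_J+\nu\Lambda_J,\qquad N_J\pi_J=A_{J-1}b_{J-1}-A_Jb_J+\nu\Gamma_J.\tag{A.8}$$

Let $H(\pi)=\pi^{-1-\varepsilon}/k$ and $V_J(m,\pi)=w(m)-A_JH(\pi)$. This is the utility of the first type in block $J+1$, and it is strictly increasing in both arguments. By (2),
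$$V_J(m_{J+1},\pi_{J+1})=V_J(m_J,\pi_J),\qquad J<M.\tag{A.9}$$
As $H$ is homogeneous of degree $-1-\varepsilon$, (A.7) and (A.9) imply
$$V_J(tm_{J+1},t\pi_{J+1})\le V_J(tm_J,t\pi_J),\qquad0<t<1.\tag{A.10}$$
This inequality is strict if $Q$ is strictly increasing and $m_J<m_{J+1}$.

*Step 2: $\tilde b_J\ge sb_J$ for every $J$.* Define
$$d_J=\tilde b_J-sb_J,\qquad\omega_J=w(\tilde m_J)-w(sm_J),\qquad\zeta_J=H(s\pi_J)-H(\tilde\pi_J).$$
By (A.8), $\omega_J$ has the sign of $d_{J-1}-d_J$, and $\zeta_J$ has the sign of $A_{J-1}d_{J-1}-A_Jd_J$. Equation (A.9) at $\tilde\nu$, together with (A.10) at $t=s$, gives
$$\omega_{J+1}+A_J\zeta_{J+1}\ge\omega_J+A_J\zeta_J,\qquad J<M.$$
Multiply by $f_J:=\max\{-d_J,0\}$ and sum. Since $f_0=f_M=0$,
$$\sum_{J=1}^M\Big[\omega_J(f_{J-1}-f_J)+\zeta_J(A_{J-1}f_{J-1}-A_Jf_J)\Big]\ge0.$$
The map $d\mapsto\max\{-d,0\}$ is nonincreasing and positively homogeneous. Both products in each bracket are therefore nonpositive, and the first is negative whenever $f_{J-1}\ne f_J$. Hence $f$ is constant, and so it is zero.

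*Step 3: marginal tax rates.* A hat denotes the ratio of a new value to the old one. Since $T_i'=1-\kappa_im_J/\pi_J$ for $i$ in block $J$, we must show that $\hat\pi_J\ge\hat m_J$.

Eliminate $b_J$, and then $b_{J-1}$, from (A.8). In each resulting identity, subtract $\hat\pi_J$ times the old version from the new one. This yields
$$A_JN_Jm_J(\hat\pi_J-\hat m_J)=(A_{J-1}-A_J)(\tilde b_{J-1}-\hat\pi_Jb_{J-1})+\nu(\Gamma_J-A_J\Lambda_J)(s-\hat\pi_J),\tag{A.11}$$
$$A_{J-1}N_Jm_J(\hat\pi_J-\hat m_J)=(A_{J-1}-A_J)(\tilde b_J-\hat\pi_Jb_J)+\nu(A_{J-1}\Lambda_J-\Gamma_J)(\hat\pi_J-s).\tag{A.12}$$
Two implications follow.

(a) *If $J>1$ and $\hat\pi_J\ge\hat m_J$, then $\hat\pi_J\le\hat b_{J-1}$.* Otherwise $\hat\pi_J>\hat b_{J-1}\ge s$ by Step 2, and the right-hand side of (A.11) is negative.

(b) *If $J<M$ and $\hat\pi_J\le\hat m_J$, then $\hat b_J\le\hat\pi_J$.* Indeed, $\hat\pi_J<s$ would make the right-hand side of (A.11) positive. This uses Step 2, with $b_{J-1}>0$ if $J>1$, and $\Gamma_1>A_1\Lambda_1$ if $J=1$. So $\hat\pi_J\ge s$, and (A.12) gives the claim.

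Now proceed by downward induction. As $T_I'=0$ at both optima, $\hat\pi_M=\hat m_M$. Assume that $\hat\pi_{J+1}\ge\hat m_{J+1}$, and suppose that $\hat\pi_J\le\hat m_J$. With $t=\hat b_J>0$, (a) and (b) give
$$\hat m_{J+1}\le\hat\pi_{J+1}\le t\le\hat\pi_J\le\hat m_J.$$
If $t\ge1$, block $J$ would consume no less and earn no more than before, contrary to Proposition 4. So $t<1$. Monotonicity of $V_J$ and (A.10) then give
$$V_J(\tilde m_{J+1},\tilde\pi_{J+1})\le V_J(tm_{J+1},t\pi_{J+1})\le V_J(tm_J,t\pi_J)\le V_J(\tilde m_J,\tilde\pi_J).$$
The two ends are equal by (A.9) at $\tilde\nu$, so all three inequalities are equalities. The last one forces $\hat\pi_J=\hat m_J=t$. This proves $\hat\pi_J\ge\hat m_J$ and completes the induction. If (A.10) is strict, the supposition is contradictory, and $\hat\pi_J>\hat m_J$.

*Step 4: changes in the pattern of bunching.* The allocation is continuous in $\nu$. By (3) and (4), so are $\beta$ and $\psi$. The set of $\nu$ compatible with a given partition is therefore closed in $(0,\infty)$. There are finitely many partitions, so every $\nu$ sufficiently near a given $\nu_0$ shares a compatible partition with $\nu_0$.

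By Step 3, $T_i'(\nu)\ge T_i'(\nu_0)$ just to the left of $\nu_0$, and $T_i'(\nu)\le T_i'(\nu_0)$ just to its right. A continuous function with this property at every point is nonincreasing.

Suppose next that $Q$ is strictly increasing. Every nondegenerate interval contains two values of $\nu$ with the same maximal bunches. For that partition (A.10) is strict, so $T_i'$ differs at these two values for each $i<I$. Hence $T_i'$ is strictly decreasing in $\nu$.

Finally, let $\tilde\nu<\nu$. If $\tilde x_i\ge x_i$, then $\tilde T_i'\ge T_i'$ and (1) give $\tilde z_i\le z_i$, contrary to Proposition 4. Thus $\tilde x_i<x_i$.

**Part (ii).** As $Q$ is not nondecreasing, $Q(tm)>Q(m)$ for some $m$ and some $t\in(0,1)$. By continuity and (A.7), there are $m_1<m_2$ with
$$w(tm_2)-w(tm_1)>t^{-1-\varepsilon}\big[w(m_2)-w(m_1)\big].\tag{A.13}$$

Take two types of unit mass, and put $r=(\theta_1/\theta_2)^k$. They are never bunched. By (2)–(4), the optimal $\beta_1$ at $\nu$ is a zero in $(0,\nu\lambda_1)$ of
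$$S(\nu,b):=w(\nu\lambda_2+b)-w(\nu\lambda_1-b)-\frac1k\left[\Big(\frac{\theta_2}{\nu\lambda_2+b}\Big)^{1+\varepsilon}-r\Big(\frac{\theta_1}{\nu\lambda_1-rb}\Big)^{1+\varepsilon}\right].$$
This function is strictly increasing in $b$, so the zero is unique.

Set $\nu=(m_1+m_2)/(\lambda_1+\lambda_2)$ and $b=\nu\lambda_1-m_1>0$, so that $\nu\lambda_2+b=m_2$. Choose $\theta_1/\theta_2$ small enough for the bracket to be positive. Then scale both productivities so that $S(\nu,b)=0$.

By (A.13), $S(t\nu,tb)>0$. The optimal $\beta_1$ at $t\nu$ is therefore less than $tb$. Since
$$\frac{T_1'}{1-T_1'}=\frac{(1-r)\beta_1/\nu}{\lambda_1-\beta_1/\nu},$$
the marginal rate is strictly lower at $t\nu$, where revenue is higher. □

### Proof of Proposition 6

(i) Multiply productivities by $c>1$, and multiply $x$ and $z$ by $\xi=c^{k/(k+\gamma-1)}>1$. All utilities undergo the same positive affine transformation, and marginal rates are unchanged. The new economy with requirement $E$ is thus equivalent to the old one with requirement $E/\xi$. Proposition 5 applies, since $x^{-\gamma\varepsilon}$ is strictly convex.

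(ii) Call the $I$-type economy the *base*. Let $\nu_0$ be its value of $\nu$ for $E$, and fix $\nu_1>\nu_0$. We show that, as $\eta\to0$, the first $I$ bundles tend to the base allocation $a(\nu_0)$ at the initial productivity, and to $a(\nu_1)$ at a suitable higher one. Propositions 4 and 5 then give the result.

*Bounds.* Consider the maximizer of $\nu W+R$ in the enlarged economy, with $\eta\le1$ and $\nu$ in a compact subset of $(0,\infty)$. Let $(x,z)$ be the top bundle and $y$ its disutility. As $m_i=x_i$, (A.2) bounds total consumption, and hence $x_I$, uniformly in $\eta$ and $\theta_{I+1}$. The zero top rate and (2) then give, for a constant $C$,
$$z=kxy,\qquad y\ge\log x-C.\tag{A.14}$$

*A convergence criterion.* Suppose that $\eta\to0$, $\nu\to\nu^*>0$ and $\eta x\to0$, with $\theta_{I+1}$ free to vary. Then $\psi_I=\beta_I=\eta(x-\nu\lambda_{I+1})\to0$. Equations (3) and (4) for $i\le I$, with complementary slackness, show that the first $I$ bundles maximize
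$$L_\nu-\beta_I(w_I-r_Iy_I)$$
over the base set $\mathcal K$. Here $L_\nu$ is the base objective and $r_I=(\theta_I/\theta_{I+1})^k\in(0,1)$. These concave functions converge locally uniformly to $L_{\nu^*}$, whose maximizer is unique. The first $I$ bundles therefore converge to the base allocation $a(\nu^*)$.

*The initial productivity.* The zero top rate reads $xz^{k-1}=\theta_{I+1}^k$, so $y$ is a decreasing function of $x$. By (A.14), $x$ is bounded above. It is also at least mean consumption, which is bounded away from zero by (A.2), so $z$ is bounded. Thus $\eta x$ and $\eta z$ tend to zero, and revenue at each $\nu$ tends to its base value. Revenue is continuous and strictly decreasing in $\nu$. Hence $E$ is admissible for small $\eta$, and the corresponding $\nu$ tends to $\nu_0$. The criterion gives the first limit.

*The higher productivity.* For small $\eta$, revenue at $\nu_1$ is initially below $E$. Hold $\eta$ and $\nu_1$ fixed. Revenue is continuous in $\theta_{I+1}$ by the maximum theorem.

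As $\theta_{I+1}\to\infty$, the maximum of $\nu_1W+R$ tends to infinity. To see this, evaluate it at a fixed point with $y_i=1$ and $w_{i+1}-w_i>1$ for all $i$. Meanwhile $W$ is bounded above at the maximizer, by (A.2). So revenue tends to infinity, and it equals $E$ at some higher productivity.

At that productivity, total earnings equal $E$ plus total consumption, which is bounded uniformly in $\eta$. By (A.14), $\eta x(\log x-C)$ is bounded above. If $\eta x\ge\delta>0$ along a sequence with $\eta\to0$, then $\log x\ge\log(\delta/\eta)\to\infty$, a contradiction. Hence $\eta x\to0$, and the criterion gives the second limit. □

### Proof of Proposition 7

On $\mathcal K$, the participation constraints reduce to $U_1\ge\bar U$. Take $\lambda=(1/n_1,0,\dots,0)$, so that $W=U_1$. As in the proof of Proposition 1, $R$ attains a maximum on $\mathcal K\cap\{W\ge\bar U\}$.

Because $\bar U<\sup u$, the constraint has a multiplier $\nu\ge0$. It is positive, since lowering all $w_i$ equally raises $R$. The unique solution is therefore $a(\nu)$, with $U_1=\bar U$.

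By Proposition 4, every $U_i$ is strictly increasing in $\nu$. So $\nu$ increases strictly with $\bar U$, and hence so does every $U_i$. The statement on distortions is Proposition 5 for these weights. Normalizing the masses in its part (ii) to sum to one leaves $a(\nu)$ unchanged. □
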